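# Can Boosting Learn Weak Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Xiu (2024) prove that Ridge improves on the zero predictor under weak signals while Lasso does not, and their simulations place gradient boosting alongside Lasso. We study how far this negative conclusion extends, for independent Gaussian covariates and errors, a fixed prior, and dimension $p$ proportional to sample size. Boosting with componentwise least squares or fixed-grid stumps captures a vanishing share of Ridge's gain, whatever the learning rates and stopping rule. So do fixed-grid trees of bounded size, provided the learning rate is not too small and the trees are not too many. Subsampling reverses the conclusion. If each round uses a fraction $\omega$ of the observations and $2\omega\log p\to u\in(0,\infty)$, componentwise boosting with small steps and optimal early stopping captures exactly the share $u/\sinh u$. We also give the precise error for centered stumps and the critical learning rate. With small steps and early stopping, the share vanishes once $\omega\log p\to\infty$.

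**Keywords:** Weak Signals, Precise Error, Gradient Boosting, Subsampling

## 1 Introduction

A greedy algorithm spends its effort on the covariate that looks best in the sample. This works well when a few covariates carry most of the information. When the information is spread thinly over many covariates, the one that looks best is usually just the luckiest.

Shen and Xiu (2024) give an asymptotic theory for the second situation, which is common in economics and finance. As the population $R^2$ tends to zero, suitably tuned Ridge retains a higher-order advantage over the zero predictor, and Lasso does not. They also report that boosted trees fail in simulations, and conjecture that boosting inherits the weakness of $\ell_1$ regularization. The known link between boosting and Lasso does not settle this conjecture, because it requires infinitesimal steps and conditions on the design (Efron et al., 2004).

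We first prove the failure. Ordinary boosting with additive base learners cannot secure any fixed share of Ridge's gain. No sequence of learning rates and no stopping rule helps. The same holds for trees of bounded size at every fixed learning rate, with far more trees allowed than there are observations.

We then find where the failure ends. Stochastic boosting (Friedman, 2002) makes the same greedy choice on a fresh subsample in every round. The critical subsample size turns out to be of order $n/\log p$. At this scale we obtain the limiting prediction error as a function of the subsampling rate, the learning rate, and the number of rounds. For componentwise least squares with optimal early stopping, the share of Ridge's gain is

$$
\Big(1-\frac{\eta}{2}\Big)_+^2\,\frac{u}{\sinh u},
$$

where $u$ is a rescaled subsampling rate and $\eta$ a rescaled learning rate. Boosting can therefore match Ridge, even though each round selects a single covariate greedily. With small steps and early stopping, using any fixed fraction of the sample is not enough.

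These findings separate two roles of tuning. Small subsamples spread the selections over many covariates, and small learning rates average out the randomness of those selections. All our results assume independent Gaussian covariates and errors, and Section 2 states the further restrictions.

Two lines of research are closest to ours. The first studies greedy and $\ell_1$ methods in high dimensions. Bühlmann (2006) proves that boosting is consistent under $\ell_1$ sparsity. Liang and Sur (2022) and Su et al. (2026) analyze the associated minimum-$\ell_1$ interpolators. The preprint *Small Steps or Many Trees?* (2026) derives exact limits for boosting in a sparse mixture model. Wang et al. (2020) compare bridge estimators under large noise. The December 2026 revision of Shen and Xiu's paper extends their Ridge and Lasso theory, but still examines boosting numerically.

The second line treats randomization as regularization. LeJeune et al. (2020) show that ensembles of subsampled least squares fits can match Ridge, when covariates are chosen at random. Mentch and Zhou (2020) document the benefit of randomized greedy selection at low signal-to-noise ratios, and Chen et al. (2025) analyze covariate subsampling in forward selection under orthogonal designs. In our setting every covariate competes in every round, and successive rounds interact through the residual.

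Section 2 presents the results and Section 3 concludes. Appendix A proves the theorems, using the lemmas in Appendix B.

**Notation:** We write $x_+=\max(x,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_q$ the $\ell_q$ norm. Positive constants $c,C$ may change between lines. The abbreviation w.p.a.1 means "with probability approaching one."

## 2 Theoretical Results

### 2.1 Model Setup

We observe $y=X\beta_0+\varepsilon$, where $X\in\mathbb R^{n\times p}$, $\beta_0$ and $\varepsilon$ are independent.

**Assumption 1.** *The entries of $X$ and $\varepsilon$ are i.i.d. standard Gaussian. The entries of $\sqrt{p/\tau}\,\beta_0$ are i.i.d. from a fixed sub-exponential law with mean zero and variance one.*

**Assumption 2.** *$p/n\to c_0\in(0,\infty)$, $\ \tau(\log p)^4\to0$, and $n^{1/3}\tau(\log p)^{-4}\to\infty$.*

This is the model of Shen and Xiu (2024) with identity covariance matrices, Gaussian errors and proportional dimensions. It includes spike-and-slab priors with any fixed proportion of zero coefficients below one. We write

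$$
\gamma=n\tau/p,\qquad \rho=\gamma\sqrt p .
$$

Here $\gamma\to0$ is the signal-to-noise ratio for a single coefficient.

### 2.2 Estimators

*Ordinary boosting* starts from $\hat f_0=0$. In round $k$ it fits a base learner to the current residuals by least squares, and adds $\nu_k$ times that fit to the predictor (Friedman, 2001; Bühlmann and Yu, 2003). We consider two base learners.

- The *linear learner* regresses the residuals on the single covariate that fits best.
- A *tree* has at most $J$ leaves, with $J$ fixed, and splits at points of a fixed grid $c_1<\dots<c_B$. Its first split is the best-fitting one. Later splits may follow any rule, and leaf values are residual means. A *stump* has $J=2$.

For *stochastic boosting* we use the $Bp$ features $\phi_b(x_j)$, where $b\le B$ and $j\le p$. The linear learner has $B=1$ and $\phi_1(x)=x$. For *centered stumps*, $\phi_b$ is the indicator of $x>c_b$, standardized under $\mathcal N(0,1)$.

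Each round retains every observation independently with probability $\omega$. On this subsample, it regresses the residuals on each feature separately and selects the best fit. It then adds $\nu$ times that fit to the predictor. An empty subsample produces no update.

For $\chi\sim\mathcal N(0,1)$, define

$$
\alpha_b=\mathbb E[\chi\phi_b(\chi)],\qquad \Gamma_{bb'}=\mathbb E[\phi_b(\chi)\phi_{b'}(\chi)].
$$

The matrix $\Gamma$ is positive definite with unit diagonal.

### 2.3 Relative Prediction Error

Let $x\sim\mathcal N(0,\mathbb I_p)$ be a new covariate vector. The relative prediction error of Shen and Xiu (2024) extends to nonlinear predictors as

$$
\Delta(\hat f)=\frac{p}{n\tau^2}\Big\{\mathbb E_x\big(\hat f(x)-x^\top\beta_0\big)^2-\|\beta_0\|^2\Big\}.
$$

The zero predictor has $\Delta=0$. By their Theorem 2, optimally tuned Ridge has $\Delta\to-1$ in probability. Thus $-\Delta(\hat f)$ is the share of Ridge's gain that $\hat f$ captures.

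We measure the size of a predictor by $\|f\|_P^2=n\,\mathbb E_xf(x)^2$. A number of rounds $\hat k$ is *data-dependent* if it is a function of $(X,y)$ and the subsamples.

**Definition 1.** *A data-dependent $\hat k$ is an early stopping rule if $\max_{k\le\hat k}\|\hat f_k\|_P=O_{\mathrm P}(\rho)$.*

By Lemma 2, $\|\hat f\|_P/\rho\to\infty$ forces $\Delta(\hat f)\to\infty$. The definition therefore excludes only rules that keep running after the predictor has become arbitrarily worse than zero on the scale of $\Delta$.

### 2.4 Analysis of Ordinary Boosting

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Run ordinary boosting with data-dependent learning rates $\nu_k\in(0,1]$ for a data-dependent number $\hat k$ of rounds. In each of the following cases, $\mathrm P(\Delta(\hat f_{\hat k})\le-\epsilon)\to0$ for every $\epsilon>0$.*

*(a) The base learner is linear or a stump.*

*(b) The base learner is a tree, $\nu_k\ge c\tau\sqrt{\log p}$ for all $k$ and some fixed $c>0$, and $\hat k\le n\tau^{-2}(\log p)^{-4}$.*

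Part (a) places no further restriction on tuning. Part (b) includes every fixed learning rate and permits more than $n(\log p)^4$ trees.

The obstacle is the efficiency of greedy fitting. Capturing a share of Ridge's gain requires many small coefficients, and hence an $\ell_1$ norm comparable to Ridge's. Greedy boosting reduces the training error very quickly per unit of $\ell_1$ norm. It overfits before it has accumulated the required norm.

### 2.5 Analysis of Stochastic Boosting

Define a rescaled number of rounds and a variance factor by

$$
z_k=\frac{2k\nu\log p}{Bn\tau},\qquad 
\kappa(u)=\frac1u\sum_{b,b'=1}^B\Gamma_{bb'}\sinh(u\Gamma_{bb'}).
$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Run stochastic boosting with the linear learner or centered stumps, where*

$$
2\omega\log p\to u\in(0,\infty),\qquad \frac{\nu}{\omega\gamma}\to\eta\in[0,\infty),
$$

*and $\nu\ge n^{-K}$ for some fixed $K$. A data-dependent $\hat k$ is an early stopping rule if and only if $z_{\hat k}=O_{\mathrm P}(1)$. For every such rule,*

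$$
\Delta(\hat f_{\hat k})=\kappa(u)\,z_{\hat k}^2-\big(2\|\alpha\|^2-B\eta\big)z_{\hat k}+o_{\mathrm P}(1).
$$

Minimizing this quadratic gives the best attainable share.

**Corollary 1.** *Under the conditions of Theorem 2, the largest limiting share attainable by early stopping is*

$$
\frac{\big(\|\alpha\|^2-B\eta/2\big)_+^2}{\kappa(u)} .
$$

*It is attained when $z_{\hat k}\to(\|\alpha\|^2-B\eta/2)_+/\kappa(u)$. For the linear learner it equals $(1-\eta/2)_+^2\,u/\sinh u$.*

Three consequences follow.

First, Theorem 1 does not survive subsampling. For the linear learner with $\eta=0$, the shares at $u=0.5,1,2,4$ are about $96\%$, $85\%$, $55\%$ and $15\%$. Letting $u$ decrease to zero sufficiently slowly gives $\Delta\to-1$, the value for optimal Ridge.

Second, the learning rate has a sharp threshold. The linear learner captures a positive share exactly when $\eta<2$, so the critical rate is $2\omega n\tau/p$. For $\eta\in(0,2)$, the optimal number of rounds is proportional to $p$. For example, $u=1$ and $\eta=0.2$ give a share of about $69\%$ after about $3.8p$ rounds. These choices depend on $\tau$, as does the optimal Ridge penalty.

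Third, piecewise constant learners can learn weak linear signals. Centered stumps that split at the median capture $(2/\pi-\eta/2)_+^2\,u/\sinh u$.

The hyperbolic sine has a simple origin. Let $U_j=X_j^\top y/\sqrt n$ be the score of covariate $j$. Ridge sets its coefficient approximately proportional to $U_j$. Stochastic boosting selects covariate $j$ with sign $\pm$ with probability approximately proportional to $e^{\pm\sqrt u\,U_j}$. This is the logit form that extreme-value noise produces in discrete choice (McFadden, 1974). The accumulated coefficient is then proportional to $\sinh(\sqrt u\,U_j)$, whose squared correlation with a standard Gaussian $U_j$ is $u/\sinh u$.

### 2.6 Larger Subsamples

The share in Corollary 1 tends to zero as $u$ grows. The next theorem covers subsamples beyond that scale.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Run stochastic boosting with the linear learner or centered stumps, where $\omega<1$, $\omega\log p\to\infty$, and $\nu=O(\sqrt{\omega/\log p})$. Let $\hat k\le n^K$ be an early stopping rule, with $K$ fixed. Then $\mathrm P(\Delta(\hat f_{\hat k})\le-\epsilon)\to0$ for every $\epsilon>0$.*

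The permitted learning rates include every $\nu=O(\omega\gamma)$, the scale used in Theorem 2. For these small steps and early stopping, $n/\log p$ is therefore the largest order of subsample size at which boosting captures a positive share.

## 3 Conclusion

In the Gaussian model studied here, the negative result for Lasso extends to ordinary boosting with additive learners. For small steps and early stopping, it persists under subsampling until the subsample shrinks to order $n/\log p$. At that scale, componentwise boosting moves continuously between the performance of zero and that of Ridge.

We have not treated correlated covariates, subsampled trees with more than one split, or such trees under ordinary boosting outside the range of Theorem 1(b). Our results on subsampling also leave open the behavior of larger learning rates and of rules that do not stop early. Finally, the limits rest on extreme-value approximations, which may converge slowly.

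## A Mathematical Proofs

Put $\ell=\log p$ and $M=Bp$. Index the features by $a=(j,b)$, and call those sharing the same $j$ a *block*. Let $\Phi$ be the $n\times M$ matrix with entries $\phi_b(X_{ij})/\sqrt n$. Define

$$
G=\Phi^\top\Phi,\quad Y=\Phi^\top y,\quad U=X^\top y/\sqrt n,\quad \Gamma_p=\mathbb I_p\otimes\Gamma,\quad \lambda(f)=\sqrt n\,\mathbb E_x[xf(x)].
$$

Note that $\gamma\asymp\tau$ and $\rho\ge cn^{1/6}$. We use Hölder's inequality in the form

$$
|v^\top w|\le\|v\|_4\big(\|w\|_1\|w\|\big)^{1/2}.\tag{A1}
$$

We work on the events of Lemma 1. When conditioning on $(X,y,\beta_0)$, we treat the limits in that lemma as deterministic, as the subsequence criterion for convergence in probability permits.

### A.1 Proof of Theorem 1

We first choose an orthonormal system. For the linear learner, use $x_1,\dots,x_p$. For trees, take an orthonormal basis of the step functions on the grid that includes the constant. Form all products over covariates with at most $J-1$ nonconstant factors. These $O(p^{J-1})$ functions are uniformly bounded, and each tree is a combination of at most $(B+1)^{J-1}$ of them.

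Let $\theta_k$ be the coefficient vector of $\sqrt n\hat f_k$. It has at most $Ck$ nonzero entries, and

$$
\|\theta_k\|=\|\hat f_k\|_P,\qquad \|\lambda(\hat f_k)\|_1\le\|\theta_k\|_1 .
$$

Let $F_k\in\mathbb R^n$ contain the fitted values of $\hat f_k$. Let $H_k$ contain those of the next base learner.

Given $\beta_0$, the sample inner product of any basis function with $y/\sqrt n$ has mean at most $\sqrt n\|\beta_0\|_\infty=o_{\mathrm P}(1)$ in absolute value. By Bernstein's inequality and a union bound, all these inner products are at most $C\sqrt\ell$ in absolute value w.p.a.1. Likewise, every possible leaf contains at least half its expected number of observations, and $1/2\le G_{aa}\le2$. Hence, for all $k$,

$$
|y^\top F_k|\le C\sqrt\ell\,\|\theta_k\|_1,\qquad \|\theta_{k+1}-\theta_k\|_1\le C\nu_k\|H_k\|.\tag{A2}
$$

Let $D_k=\|y\|^2-\|y-F_k\|^2$ be the reduction in training error. Since $H_k$ is an orthogonal projection of the residual, and the first choice is greedy,

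$$
D_{k+1}-D_k\ge\nu_k\|H_k\|^2,\qquad \|H_k\|\ge\tfrac12\|Y-\Phi^\top F_k\|_\infty .\tag{A3}
$$

Fix $A\ge1$. We claim that, w.p.a.1, every $k$ with $D_k\le p/\ell$ satisfies

$$
\|\theta_k\|_1\le CD_k/A\quad\text{and}\quad\|H_k\|\ge A,\tag{A4}
$$

where $C$ does not depend on $A$.

We argue by induction, noting that $D_k$ is nondecreasing. The second bound at earlier rounds, together with (A2) and (A3), gives the first bound at round $k$. It follows that

$$
\|F_k\|^2=2y^\top F_k-D_k\le Cp/\sqrt\ell .
$$

Thus only $o(p)$ entries of $\Phi^\top F_k$ exceed one in absolute value. By Lemma 1(iii), a positive fraction of the $|Y_a|$ exceed $2A+1$. The second bound now follows from (A3).

By Lemma 2, outside an event of vanishing probability, $\Delta(\hat f_{\hat k})\le-\epsilon$ implies

$$
\|\theta_{\hat k}\|\le3\rho,\qquad\|\theta_{\hat k}\|_1\ge c_\epsilon p\gamma.\tag{A5}
$$

In case (a), the predictor is a combination of the features and a constant. Since $\|\Phi\|\le C$, we have $\|F_{\hat k}\|\le C\rho$. Therefore

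$$
D_{\hat k}\le2\|y\|\|F_{\hat k}\|\le Cp\gamma\le p/\ell .
$$

Now (A4) gives $\|\theta_{\hat k}\|_1\le Cp\gamma/A$. This contradicts (A5) when $A$ is large.

In case (b), sparsity gives $\|\theta_{\hat k}\|_1\le C\rho\sqrt{\hat k}$. Hence $\hat k\ge c'_\epsilon p$ by (A5). By (A2) and the upper bound on $\hat k$,

$$
D_{\hat k}\le C\gamma\sqrt{\ell p\hat k}\le Cp\ell^{-3/2}\le p/\ell .
$$

On the other hand, (A3) and (A4) give $D_{\hat k}\ge c\gamma\sqrt\ell\,A^2\hat k$. Thus $A^2\le C\sqrt{p/\hat k}\le C/\sqrt{c'_\epsilon}$, which is false for large $A$. $\square$

### A.2 Proof of Theorem 2

We condition on $(X,y,\beta_0)$ until the final step. Now let $\theta_k\in\mathbb R^M$ contain the coefficients of $\sqrt n\hat f_k$ on the features. Then

$$
\|\hat f_k\|_P^2=\theta_k^\top\Gamma_p\theta_k,\qquad U^\top\lambda(\hat f_k)=(U\otimes\alpha)^\top\theta_k .
$$

**Step 1: A single round.** This step needs only $\omega\ge c/\ell$, and is also used for Theorem 3.

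Adjoin the negative $-a$ of each feature. Every quantity linear in the feature changes sign with it, including the coordinate vector $e_a$. Let $Q$ be the standard Gaussian upper tail, and define $t$ by $2MQ(t)=1$, so that $t^2\sim2\ell$. Put $\sigma^2=(1-\omega)(1+\|\beta_0\|^2)$.

At the current state $\theta$, write $\delta=G\theta$. Given the inclusion indicators $I_i$, define

$$
\xi_a=\sum_i\frac{(I_i-\omega)\Phi_{ia}y_i}{\sqrt\omega},\qquad
\zeta_a=\sum_i\frac{(I_i-\omega)\Phi_{ia}(\Phi\theta)_i}{\sqrt\omega},\qquad
d_a=\sum_i\frac{I_i\Phi_{ia}^2}{\omega}.
$$

The subsample scores of $y$ and of the current residual are, respectively,

$$
Z_a^0=\sqrt\omega\,Y_a+\xi_a,\qquad Z_a=Z_a^0-\sqrt\omega\,\delta_a-\zeta_a .
$$

The algorithm selects the signed feature $\hat a$ maximizing $Z_a/\sqrt{d_a}$. It adds $\varsigma e_{\hat a}$ to $\theta$, where the step length is

$$
\varsigma=\frac{\nu Z_{\hat a}}{\sqrt\omega\,d_{\hat a}}\ge0 .
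$$

Fix $R$ and suppose that $\|\theta\|\le R\rho$. Call the round *regular* if, for all $a$,

$$
|\zeta_a|\le\ell^{-2},\qquad|d_a-1|\le n^{-1/4},\qquad|\xi_a|\le K_1\sigma t+\ell^{-2}.\tag{A6}
$$

By Lemma 1(i) and Hoeffding's inequality,

$$
\mathrm P(|\zeta_a|>\ell^{-2})\le2\exp\{-c/(\gamma^2\ell^6)\}\le2e^{-\ell^2}.
$$

Hoeffding's inequality also controls $d_a$. The variable $\xi_a$ has variance $(1+o(1))\sigma^2$ and summands bounded by $C\ell^{3/2}/\sqrt n$, so Bernstein's inequality controls it. For a large constant $K_1$, a round is therefore irregular with probability at most $n^{-K-2}$.

We consider only $O(n^{K+1})$ rounds, and stop when $\|\theta\|>R\rho$. We may thus set $\varsigma=0$ in irregular rounds, which changes the path with probability $o(1)$. In a regular round,

$$
(1+2n^{-1/4})Z_{\hat a}\ge\max_bZ_b .\tag{A7}
$$

**Step 2: A comparison walk.** Put

$$
s=\sqrt u,\qquad h=\frac{\nu t}{\sqrt\omega}=O(\gamma),\qquad\psi(x)=\frac{e^{-u/2}\sinh(sx)}{s}.
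$$

Fix $\bar z>0$, and let $N$ be the largest $k$ with $z_k\le\bar z$. Uniformly for $k\le N$,

$$
kh=(1+o(1))z_kM\gamma/s,\qquad kh^2=(B\eta z_k+o(1))\rho^2.\tag{A8}
$$

Let $a_k^0$ maximize $Z^0_a$ on the subsample of round $k$. These indices are i.i.d., with a law that we denote by $\pi^0$. Define $\theta_k^0=h\sum_{i<k}e_{a_i^0}$.

Lemma 4 approximates $\pi^0$ by $\pi_a^*=e^{sY_a-u/2}/(2M)$ in $\ell_1$. Both are bounded by $\bar\pi_a=Ce^{C|Y_a|}/p$. By Lemma 1, $\max_a\bar\pi_a\to0$ and $\|\bar\pi\|_q\le C_qp^{1/q-1}$ for each fixed $q$. Interpolating between $\ell_1$ and $\ell_3$ shows that

$$
|v_a|\le C\bar\pi_a\ \text{ for all }a\quad\Longrightarrow\quad\|v\|\le Cp^{-1/2}\|v\|_1^{1/4}.\tag{A9}
$$

Write $\theta_k^0=k\mu^0+m_k$, where $\mu^0$ is the mean increment and $m_k$ is a martingale. By (A8) and (A9),

$$
\max_{k\le N}\|k\mu^0-z_k\gamma\psi(Y)\|=o(\rho).\tag{A10}
$$

For any fixed $v$ with $\|v\|=O(\rho)$, the variance of $v^\top m_N$ is at most $2Nh^2\|v\|^2\max_a\bar\pi_a=o(\rho^4)$. The process $m_k^\top\Gamma_pm_k$ has compensator $kh^2(1+o(1))$. Its martingale part has variance at most

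$$
CN\big(Nh^4\max_a\bar\pi_a+h^4\big)=o(\rho^4).
$$

For standard Gaussians $\chi,\chi'$ with correlation $r$, direct calculation gives $\mathbb E[\chi\psi(\chi')]=r$ and $\mathbb E[\psi(\chi)\psi(\chi')]=\sinh(ur)/u$. Lemma 1(iii) and Doob's inequality now yield, uniformly for $k\le N$,

$$
\frac{\theta_k^{0\top}\Gamma_p\theta_k^0}{\rho^2}=\kappa(u)z_k^2+B\eta z_k+o_{\mathrm P}(1),\qquad
\frac{\gamma(U\otimes\alpha)^\top\theta_k^0}{\rho^2}=\|\alpha\|^2z_k+o_{\mathrm P}(1).\tag{A11}
$$

We also need a fourth-moment bound. The inequalities of Doob and Rosenthal give

$$
\mathbb E\max_{k\le N}\|Gm_k\|_4^4\le C\sum_a\Big\{\Big(Nh^2\sum_b\pi_b^0G_{ab}^2\Big)^2+Nh^4\sum_b\pi^0_bG_{ab}^4\Big\}\le Cp\gamma^4.\tag{A12}
$$

The last inequality uses Cauchy–Schwarz, $\sum_bG_{ab}^2\le C$, and $\|\pi^0\|^2\le C/p$.

**Step 3: Most rounds agree with the walk.** Call a round *corrective* if it is regular and $\delta_{\hat a}<-\sqrt\gamma$. In such a round, earlier updates have inflated the score of the selected feature. Write

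$$
\theta_k=\tilde\theta_k+w_k,
$$

where $w_k$ collects the corrective updates and $\tilde\theta_k$ collects the rest.

By (A11), we can choose $R$ so that $\max_{k\le N}\|\theta_k^0\|\le R\rho/2$ w.p.a.1. Let $T$ be the smaller of $N$ and the first $k$ at which $\|\theta_k\|>R\rho$ or $\|w_k\|>\rho$. For $k<T$, the set $\mathcal P_k=\{a:|\delta_a|>\sqrt\gamma\}$ has at most $Cp\gamma=o(p)$ elements.

In a regular round, $|Z_b-Z_b^0|\le2\ell^{-2}$ for $b\notin\mathcal P_k$. If the round is not corrective, then also $Z_{\hat a}\le Z_{\hat a}^0+2\ell^{-2}\le Ct$. In that case (A7) gives

$$
\varsigma\le Ch,\qquad Z_{\hat a}^0\ge\max_{b\notin\mathcal P_k}Z_b^0-5\ell^{-2}.\tag{A13}
$$

By Lemma 4(i), the conditional probability of a regular, noncorrective selection of $a$ is at most $\bar\pi_a$.

Each round changes $\|\Phi\theta\|^2$ by $2\varsigma\delta_{\hat a}+\varsigma^2G_{\hat a\hat a}$. The conditional expected contribution of a noncorrective round is at most

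$$
Ch\|\bar\pi\|\|\delta\|+Ch^2\le Ch\gamma .
$$

In a corrective round, $\varsigma\le2\nu|\delta_{\hat a}|+Ch=o(|\delta_{\hat a}|)$, so the change is at most $-\varsigma\sqrt\gamma$. Since $\|\Phi\theta_T\|^2\ge0$, summing over rounds gives

$$
\mathbb E\sum_{k<T,\ \text{corrective}}\varsigma_k\le CNh\sqrt\gamma=o(p\gamma).\tag{A14}
$$

In particular, $\max_{k\le T}\|w_k\|_1=o_{\mathrm P}(p\gamma)$. Every step is $o(\rho)$, so $\|w_k\|\le2\rho$ for $k\le T$.

We have $\pi^0(\mathcal P_k)\le\|\bar\pi\|\sqrt{|\mathcal P_k|}=o(1)$. By Lemma 4(ii), the following therefore hold together with conditional probability $1-o(1)$, uniformly for $k<T$:

- the round is regular and $a_k^0\notin\mathcal P_k$;
- $a_k^0$ maximizes $Z^0$ by a margin of at least $\ell^{-1}$;
- its score is $(1+o(1))t$.

Consider such a round. If it is noncorrective, (A13) forces $\hat a=a_k^0$, and then $\varsigma=(1+o(1))h$. If it is corrective, (A7) gives $\varsigma\ge h/2$. By (A14), the expected number of rounds of the second kind is $o(N)$.

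Put $q_k=\tilde\theta_{k+1}-\tilde\theta_k-he_{a_k^0}$, and let $\mu_k$ be its conditional mean. We have shown that

$$
\|q_k\|_1\le Ch,\qquad|\mu_{k,a}|\le Ch\bar\pi_a,\qquad\mathbb E\sum_{k<T}\|q_k\|_1=o(Nh).
$$

By (A9) and Jensen's inequality,

$$
\mathbb E\sum_{k<T}\|\mu_k\|=o(Nh/\sqrt p)=o(\rho).\tag{A15}
$$

Also $\mathbb E\sum_{k<T}\|q_k\|^2=o(Nh^2)=o(\rho^2)$. Doob's inequality then gives

$$
\max_{k\le T}\|\tilde\theta_k-\theta_k^0\|=o_{\mathrm P}(\rho).\tag{A16}
$$

**Step 4: The corrective updates are negligible.** Corrective rounds leave $\tilde\theta$ unchanged and do not increase $\|\Phi\theta\|^2$. Summing the increments of $\|\Phi\theta\|^2-\|\Phi\tilde\theta\|^2$ therefore gives, for $k\le T$,

$$
\|\Phi w_k\|^2\le-2w_k^\top G\tilde\theta_k+2\sum_{i<k}w_i^\top G(\tilde\theta_{i+1}-\tilde\theta_i).\tag{A17}
$$

By (A10), (A12), (A16) and Lemma 1(iv), each of $G\tilde\theta_k$ and $NG\mu^0$ is the sum of a vector of $\ell_4$ norm $O_{\mathrm P}(p^{1/4}\gamma)$ and a vector of Euclidean norm $o_{\mathrm P}(\rho)$. These bounds are uniform in $k\le T$. Inequality (A1) and the bounds on $w_k$ then show that

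$$
\max_{k\le T}\big(|w_k^\top G\tilde\theta_k|+N|w_k^\top G\mu^0|\big)=o_{\mathrm P}(\rho^2).
$$

The conditional mean of $\tilde\theta_{i+1}-\tilde\theta_i$ is $\mu^0+\mu_i$. With (A15), it follows that the compensator of the sum in (A17) is uniformly $o_{\mathrm P}(\rho^2)$. The martingale part has variance at most $CNh^2\rho^2\max_a\bar\pi_a=o(\rho^4)$.

Hence $\max_{k\le T}\|\Phi w_k\|=o_{\mathrm P}(\rho)$. Lemma 1(ii) and (A14) give $\max_{k\le T}\|w_k\|=o_{\mathrm P}(\rho)$.

Together with (A16), this shows that $T=N$ w.p.a.1, and that (A11) holds with $\theta_k$ in place of $\theta_k^0$. Since $\bar z$ is arbitrary and $\kappa(u)>0$, the first limit in (A11) gives the characterization of early stopping. Substituting both limits into Lemma 2 gives the formula for $\Delta$. $\square$

### A.3 Proof of Theorem 3

We use Step 1 of the preceding proof, again conditionally on $(X,y,\beta_0)$. Fix $R$ and $A\ge1$. Let $T$ be the smaller of $\lceil n^K\rceil$ and the first $k$ with $\|\theta_k\|>R\rho$.

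Consider a round $k<T$, and write $g=Y-G\theta_k$. Since $\|g-Y\|^2=o(p)$, Lemma 1(iii) provides a set $\mathcal S$ of at least $c_Ap$ signed features, in distinct blocks, with $g_b\ge A+2$.

Put $z_*=\sqrt\omega A+\sigma t$. If a regular round selects a feature $a$ with $g_a\le A$, then (A6) and (A7) give $Z_a\le Cz_*$ and

$$
\xi_a\ge\max_{b\in\mathcal S}\xi_b+\sqrt\omega(A+2-g_a)-3\ell^{-2}.
$$

Remove the block of $a$ from $\mathcal S$ and apply Lemma 3. Since $\sigma\le2$ and $4\ell^{-2}\le\sqrt\omega$, this event has probability at most

$$
2\,\mathbb E\,Q\big(V+\tfrac12\sqrt\omega(A+1-g_a)\big)+Ce^{-\ell^2},
$$

where $V$ is the maximum of $|\mathcal S|-1$ independent standard Gaussians.

We have $\mathbb EQ(V)=1/|\mathcal S|$ and $\mathrm P(V<t/2)\le e^{-\sqrt p}$. Also $Q(v+d)\le e^{-vd}Q(v)$ for $v,d\ge0$. Summing over $a$ gives

$$
\mathbb E\big[(A-g_{\hat a})_+;\ \text{regular}\big]\le C_A\sup_{x\ge0}xe^{-\sqrt\omega\,t(1+x)/4}+o(1)=o(1),
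$$

because $\sqrt\omega\,t\to\infty$.

Lemma 3 with the null index also gives $\max_{\mathcal S}\xi_b\ge\sigma t/2-\ell^{-2}$ with probability $1-o(1)$. By (A7), $\mathbb E\varsigma\ge c\nu z_*/\sqrt\omega$. On the event $g_{\hat a}\le A$, we have $\varsigma\le C\nu z_*/\sqrt\omega$. Consequently, uniformly over the current state,

$$
\mathbb E[\varsigma(A-g_{\hat a})_+]=o(1)\,\mathbb E\varsigma.\tag{A18}
$$

The condition on $\nu$ and (A6) imply $\varsigma G_{\hat a\hat a}\le(g_{\hat a})_++C_0$, with $C_0$ independent of $A$. For $D_k=\|y\|^2-\|y-\Phi\theta_k\|^2$, it follows that

$$
D_{k+1}-D_k=2\varsigma g_{\hat a}-\varsigma^2G_{\hat a\hat a}\ge(A-C_0)\varsigma-2\varsigma(A-g_{\hat a})_+ .
$$

Every step is $O(\rho)$, so $D_T\le2\|Y\|\|\theta_T\|\le C_Rp\gamma$. Taking expectations and using (A18), we obtain

$$
(A-C_0-o(1))\,\mathbb E\sum_{k<T}\varsigma_k\le C_Rp\gamma .
$$

Since $A$ is arbitrary, $\max_{k\le T}\|\theta_k\|_1=o_{\mathrm P}(p\gamma)$.

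For an early stopping rule, $\limsup_n\mathrm P(\hat k>T)$ tends to zero as $R\to\infty$. Thus $\|\lambda(\hat f_{\hat k})\|_1\le\|\theta_{\hat k}\|_1=o_{\mathrm P}(p\gamma)$, and Lemma 2 completes the proof. $\square$

## B Technical Lemmas and Their Proofs

Assumptions 1 and 2 are in force throughout.

**Lemma 1.** *Statements (i) and (ii) below hold w.p.a.1, and (iii) and (iv) hold in probability.*

*(i) We have $\max_{i,a}|\Phi_{ia}|\le C\sqrt{\ell/n}$, $\ \|y\|_\infty+\|Y\|_\infty\le C\sqrt\ell$, $\ \|y\|^2\le2n$, and $\|\Phi\|\le C$. The entries of $G$ and of $\Phi^\top\mathrm{diag}(y_i^2)\Phi/(1+\|\beta_0\|^2)$ lie within $n^{-1/3}$ of those of $\Gamma_p$.*

*(ii) For all $w$, $\ \|\Phi w\|\ge c\|w\|-C\|w\|_1/\sqrt p$.*

*(iii) The empirical law of $(U_j,Y_{j1},\dots,Y_{jB})$, $j\le p$, converges to the centered Gaussian law with the covariance of $(\chi,\phi_1(\chi),\dots,\phi_B(\chi))$. Averages of continuous functions of at most exponential growth also converge.*

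*(iv) For $W=\Phi^\top\varepsilon$ and any continuous $\psi$ of at most exponential growth, $\|\psi(Y)-\psi(W)\|=o_{\mathrm P}(\sqrt p)$ and $\|G\psi(W)\|_4^4=O_{\mathrm P}(p)$.*

*Proof.* W.p.a.1, $\|\beta_0\|^2\le2\tau$ and $\sqrt n\|\beta_0\|_\infty\le C\sqrt\gamma\,\ell=o(1)$. Condition on such a $\beta_0$. The observations are then i.i.d., and the rows of $\sqrt n\Phi$ are sub-Gaussian with covariance $\Gamma_p$.

The first bounds in (i) follow from Gaussian and Bernstein tail bounds. We also use Theorem 4.6.1 of Vershynin (2018): with probability at least $1-2e^{-x^2}$, the singular values of an $n\times m$ matrix with independent, centered, isotropic sub-Gaussian rows lie within $C(\sqrt m+x)$ of $\sqrt n$. This bounds $\|\Phi\|$. The two matrices in (i) have expectations within $O(\|\beta_0\|_\infty^2)$ of $\Gamma_p$, entry by entry. Their summands have bounded moments of every order, so Rosenthal's inequality and a union bound finish (i).

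For (ii), apply the same singular value bound to every set of $\lfloor c'p\rfloor$ blocks, with $c'$ small. A union bound gives $\|\Phi v\|\ge c\|v\|$ for all $v$ with at most $\lfloor c'p\rfloor$ nonzero entries. Take $v$ to consist of the largest entries of $w$. Then $\|w-v\|\le C\|w\|_1/\sqrt p$, which proves (ii).

For (iii), replacing $y$ by $\varepsilon$ changes $U$ and $Y$ by $O_{\mathrm P}(\sqrt{n\tau})=o_{\mathrm P}(\sqrt p)$ in norm. After this replacement, the blocks are i.i.d. given $\varepsilon$. The Lindeberg central limit theorem and the law of large numbers give weak convergence. Each $U_j$, $Y_a$ and $W_a$ is a normalized sum of i.i.d. sub-exponential variables and has mean $o(1)$. Its exponential moments of any fixed order are therefore bounded for large $n$. Uniform integrability gives the rest of (iii) and the first claim in (iv).

Finally, for $a$ in block $j$, write

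$$
(G\psi(W))_a=\sum_{b\in\text{block }j}G_{ab}\psi(W_b)+\Phi_a^\top V_j,\qquad V_j=\sum_{b\notin\text{block }j}\Phi_b\psi(W_b).
$$

The first terms have fourth powers summing to $O_{\mathrm P}(p)$. The vector $V_j$ is independent of $\Phi_a$, and $\max_j\|V_j\|\le C\sqrt p$ w.p.a.1. Since $\mathbb E[(\Phi_a^\top V_j)^4;\|V_j\|\le C\sqrt p]\le C'$, the second claim follows. $\square$

The proof of the next lemma conditions on all coefficients but one, as in the proof of Theorem 1 of Shen and Xiu (2024). It then uses conditional centering in the manner of Chatterjee (2007).

**Lemma 2.** *Let $\hat f$ be a square-integrable predictor that depends on $(X,y)$ and independent randomization, and put $\lambda=\lambda(\hat f)$. Then*

$$
\rho^2\Delta(\hat f)=\|\hat f\|_P^2-2\gamma U^\top\lambda+o_{\mathrm P}(\rho)\|\lambda\| .
$$

*For each $\epsilon>0$ there is $c_\epsilon>0$ such that, outside an event of vanishing probability, $\Delta(\hat f)\le-\epsilon$ implies $\|\hat f\|_P\le3\rho$ and $\|\lambda\|_1\ge c_\epsilon p\gamma$.*

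*Proof.* Put $\vartheta=\sqrt n\beta_0$. By definition, $\rho^2\Delta=\|\hat f\|_P^2-2\vartheta^\top\lambda$. Let $\bar\vartheta_j=\mathbb E[\vartheta_j\mid X,y,\vartheta_{-j}]$.

Given $X$ and $\vartheta_{-j}$, a sufficient statistic for $b_j=\vartheta_j/\sqrt\gamma$ is

$$
T_j=\frac{X_j^\top(y-X_{-j}\beta_{0,-j})}{\|X_j\|}=\sqrt{r_j}\,b_j+\mathcal N(0,1),\qquad r_j=\frac{\tau\|X_j\|^2}{p}.
$$

For a standardized input with all moments finite, the minimum mean squared error at signal-to-noise ratio $r$ is $1-r+O(r^2)$ (Guo et al., 2011). The estimator $\sqrt{r_j}T_j$ has error $1-r_j+r_j^2$. Its mean squared distance from the posterior mean is therefore at most $Cr_j^2$.

Moreover, $\sqrt{\gamma r_j}\,T_j-\gamma U_j=-\gamma X_j^\top X_{-j}\beta_{0,-j}/\sqrt n$ has second moment at most $\gamma^2\tau$. Hence

$$
\mathbb E\|\bar\vartheta-\gamma U\|^2=O(p\gamma^3)=o(\rho^2).
$$

Let $w=\lambda/\|\lambda\|$, with $w=0$ if $\lambda=0$, and put $S=w^\top(\vartheta-\gamma U)$. Conditioning on the data, the randomization and $\vartheta_{-j}$ gives

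$$
\mathbb E[w_j(\vartheta_j-\bar\vartheta_j)S]=\mathbb E[w_j^2(\vartheta_j-\bar\vartheta_j)^2]\le\mathbb E[w_j^2\vartheta_j^2].
$$

Summing over $j$, we obtain

$$
\mathbb ES^2\le\mathbb E\|\vartheta\|_\infty^2+\big(\mathbb ES^2\cdot\mathbb E\|\bar\vartheta-\gamma U\|^2\big)^{1/2}.
$$

Since $\mathbb E\|\vartheta\|_\infty^2=O(\gamma\ell^2)=o(\rho^2)$, we have $S=o_{\mathrm P}(\rho)$. This proves the expansion.

Bessel's inequality gives $\|\lambda\|\le\|\hat f\|_P$, and $\|U\|^2/p\to1$ in probability. Thus $\Delta\le-\epsilon$ implies, outside an event of vanishing probability, that $\|\hat f\|_P\le3\rho$ and $U^\top\lambda\ge\epsilon p\gamma/4$. Apply (A1), using $\|U\|_4^4\le Cp$. $\square$

The last two lemmas concern one subsample, conditionally on $(X,y,\beta_0)$. Let $\xi'\sim\mathcal N(0,\sigma^2\Gamma_p)$, extended to signed features. Add a null index with $\xi_0=\xi_0'=0$.

Lemma 3 uses the smoothing method of Chatterjee (2005) and Chernozhukov et al. (2013). We need a relative error bound, because the relevant probabilities are of order $1/p$.

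**Lemma 3.** *Suppose that $\omega\ge c/\ell$. For an index $a$, a nonempty set $\mathcal S$ of indices, and real numbers $v_b$, put $\mathcal T(\xi)=\min_{b\in\mathcal S}(\xi_a-\xi_b+v_b)$. Uniformly over these choices,*

$$
\mathrm P(\mathcal T(\xi)\ge0)\le(1+o(1))\,\mathrm P(\mathcal T(\xi')\ge-\ell^{-2})+Ce^{-\ell^2}.
$$

*The same holds with $\xi$ and $\xi'$ interchanged.*

*Proof.* Set $L=2\ell^4$ and

$$
H(\xi)=\Big[1+\sum_{b\in\mathcal S}\exp\{-L(\xi_a-\xi_b+v_b+\ell^{-2}/2)\}\Big]^{-1}.
$$

Then $H\ge1-o(1)$ when $\mathcal T\ge0$, and $H\le e^{-\ell^2}$ when $\mathcal T<-\ell^{-2}$. It suffices to show that $\mathbb EH(\xi)/\mathbb EH(\xi')\to1$ uniformly.

Because $-\log H$ is a log-sum-exp function, differentiation gives

$$
H(\xi+w)\le e^{2L\|w\|_\infty}H(\xi),\qquad|D^3H[w,w,w]|\le C(L\|w\|_\infty)^3H,\qquad\sum_{b,b'}|\partial_b\partial_{b'}H|\le CL^2H .
$$

We have $\xi=\sum_i(I_i-\omega)w_i$ for fixed vectors $w_i$ with $\|w_i\|_\infty\le\varpi:=C\ell^{3/2}/\sqrt n$. Replace the variables $I_i-\omega$, one at a time, by Gaussians with the same mean and variance. Expand to third order about the sum that omits term $i$. The first two bounds show that each replacement multiplies $\mathbb EH$ by $1+O((L\varpi)^3)$. The total factor tends to one, since $n(L\varpi)^3\to0$.

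By Lemma 1(i), the resulting Gaussian vector has covariance within $Cn^{-1/3}$ of $\sigma^2\Gamma_p$, entry by entry. Interpolate linearly between the two covariance matrices. Gaussian integration by parts and the third bound show that the derivative of $\log\mathbb EH$ along the interpolation is $O(L^2n^{-1/3})=o(1)$. $\square$

**Lemma 4.** *Suppose that $2\omega\ell\to u\in(0,\infty)$. Use the notation of Section A.2, with the constant in $\bar\pi$ sufficiently large.*

*(i) For every set $\mathcal P$ of at most $p/2$ signed features and every $a$,*

$$
\mathrm P\Big(Z_a^0\ge\max_{b\notin\mathcal P}Z_b^0-\ell^{-1}\Big)\le\bar\pi_a .
$$

*(ii) We have $\|\pi^0-\pi^*\|_1\to0$. The largest of the scores $Z_a^0$ exceeds all the others by at least $\ell^{-1}$ w.p.a.1, and its ratio to $t$ tends to one in probability.*

*Proof.* Here $\sigma\to1$ and $s_n:=t\sqrt\omega/\sigma\to s$. By Lemma 3, we may work with the Gaussian scores

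$$
Z_a'=s_nY_a/t+\xi_a'/\sigma,
$$

at the cost of changing margins by $O(\ell^{-2})$. These scores have unit variance and independent blocks. The Gaussian hazard rate is increasing and is at most $2t$ at $t$. Therefore

$$
Q(v-d)\le e^{2td}Q(v)\qquad(v\le t,\ d\ge0).\tag{B1}
$$

For (i), at least $p/2-1$ blocks avoid both $\mathcal P$ and $a$. In each, choose a signed feature with $Y_b\ge0$. The Gaussian probability is then at most $\mathbb EQ(V-d)$, where $V$ is the maximum of that many independent standard Gaussians and $d=(s_n|Y_a|+1)/t$. Splitting at $V=t$ and using (B1) gives

$$
\mathbb EQ(V-d)\le e^{2td}\{\mathbb EQ(V)+Q(t)\}\le3e^{2td}/p .
$$

This proves (i).

For (ii), Lemma 1(iii) and the domination in (B1) give, locally uniformly in $x$,

$$
\sum_b\mathrm P(Z_b'>t+x/t)=\frac1{2M}\sum_b\frac{Q(t+(x-s_nY_b)/t)}{Q(t)}\longrightarrow e^{u/2-x}.
$$

The largest summand tends to zero.

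Fix $A$ and a signed feature $a$ with $|Y_a|\le A$. A union bound within blocks and independence across blocks show that all scores outside the block of $a$ lie below $t+x/t-2\ell^{-1}$ with probability at least $\exp(-e^{u/2-x})-o(1)$.

Given $Z_a'=t+x/t$, the other scores in its own block lie below $t-1$ with probability $1-o(1)$. Indeed, their unconditional means are bounded, and their correlations with $Z_a'$ are bounded away from $+1$.

The density of $t(Z_a'-t)$ at $x$ is $(1+o(1))e^{sY_a-x}/(2M)$, locally uniformly in $x$. Integrate over compact intervals, let these intervals grow, and apply Lemma 3. Uniformly over $|Y_a|\le A$, this yields

$$
\mathrm P\Big(Z_a^0\ge\max_{b\ne a}Z_b^0+\ell^{-1}\Big)\ge\frac{1-o(1)}{2M}\int_{\mathbb R}e^{sY_a-x}\exp(-e^{u/2-x})\,dx=(1-o(1))\pi_a^* .
$$

These events are disjoint. By Lemma 1(iii), $\sum_a\pi_a^*\to1$, and the limiting mass on $\{|Y_a|>A\}$ vanishes as $A\to\infty$. This proves the claims about $\pi^0$ and the margin.

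Finally, $\sqrt\omega\|Y\|_\infty=O(1)$. Bernstein's inequality gives $\max_a\xi_a\le(1+o_{\mathrm P}(1))t$. Lemma 3, applied with the null index and one feature from each block, gives the matching lower bound. $\square$
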